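# Layered phase modulation approaches the entanglement-assisted capacity of thermal-loss channels at every noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase modulation of two-mode squeezed vacuum is known to reach the entanglement-assisted capacity $C_E$ of a thermal-loss channel in the limits of strong noise or weak signal. We show that a second layer of modulators removes the need for either limit. For every transmissivity, noise level and signal power, two phase layers around a fixed, randomly chosen $m$-mode interferometer give the rate $C_E-O(1/m)$, with an explicit constant. A single layer always leaves a gap. We also find the exact optimal rate of all unitary encoders on the same $m$ entangled pairs, and show that three phase layers come within $5/(4m^2)$ nats per mode of it. An explicit network of depth $O(\log m)$ also comes within $O(1/m^2)$. All rates assume perfect pre-shared entanglement and optimal collective decoding.

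## I. Introduction

Pre-shared entanglement raises the rate at which a quantum channel carries classical information [1]. For bosonic Gaussian channels the entanglement-assisted (EA) capacity $C_E$ is known [2,3], and for the thermal-loss channel the two-mode squeezed vacuum (TMSV) is an optimal resource. The capacity formula does not say which operations the sender needs.

The general coding theorems use generalized Pauli operators on large subspaces [1,4,5], or select modes from an exponentially large store [6]. Shor's protocol [7] combines sign changes with a message-dependent permutation of the shared systems. Permutations are linear-optical, but they require the message to reroute all the modes.

Shi, Zhang and Zhuang [8] found that plain phase modulation suffices in strong noise. With $N_B$ noise photons per mode, they showed that a uniformly phase-modulated TMSV has Holevo information
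$$
\chi=C_E+O(1/N_B^2). \tag{1}
$$
Later work established leading-order optimality for weak signals and designed receivers for that regime [9–11]. Closed-form lower bounds and convergence estimates for phase-shift keying (PSK) appear in Refs. [12,13]. These works all use one layer of phase modulators. We will see that one layer is strictly suboptimal at every finite noise level and positive power.

This paper makes three contributions.

1. We prove that two phase layers around a fixed $m$-mode interferometer approach $C_E$ at all channel parameters, with a gap $O(1/m)$ per mode (Section IV B). The interferometer is obtained by random choice.
2. We determine the best rate of any unitary encoder on $m$ identical TMSV pairs at their original power, including the exact coefficient of $1/m$ (Section IV C). Three phase layers attain that coefficient (Section IV D).
3. We bound the cost of finite phase alphabets, and give an explicit network whose depth has the optimal order among passive networks with fixed wiring (Section V).

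Adding a fixed Gaussian unitary extends the two-layer scheme to every bosonic Gaussian channel (Section VI).

## II. Overview

The sender holds the signal halves of $m$ TMSV pairs. The message sets a phase on each mode, the modes pass through an interferometer $U$, and the message sets a second phase on each mode:
$$
\text{signals}\ \to\ \Theta_1\ \to\ U\ \to\ \Theta_2\ \to\ \text{channel}.
$$
The interferometer does not depend on the message. Each channel use takes one TMSV pair and two phase shifts.

The shortfall of such an encoder from capacity equals the correlation that remains between the received modes and the idlers after averaging over the message. Phase shifts do not change photon numbers, so one layer leaves every received mode correlated with its own idler. With two layers, the remaining correlation is that between the input and output patterns of a noisy boson sampler with heralded inputs [14]. We bound it independently of $m$. Part of it, the correlation between the two *total* photon numbers, survives every unitary encoder that keeps the power fixed. This gives the converse.

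Our results concern the encoder. As in Eq. (1), the idlers are stored perfectly and the receiver may make any collective measurement.

## III. Thermal-loss channels and block encoders

Information is measured in nats. We write $S$ and $H$ for the von Neumann and Shannon entropies, $\mathcal I$ for mutual information, and $g(x)=(x+1)\ln(x+1)-x\ln x$.

The thermal-loss channel $\mathcal L$ acts as $\hat a_R=\sqrt\kappa\,\hat a_S+\sqrt{1-\kappa}\,\hat a_B$, where $\hat a_B$ is thermal with mean photon number $N_B/(1-\kappa)$. The input has at most $N_S$ photons per mode on average. Throughout,
$$
0<\kappa<1,\qquad N_B\ge0,\qquad N_S>0 .
$$
The TMSV is $|\psi\rangle=\sqrt{1-\lambda}\sum_k\lambda^{k/2}|k\rangle|k\rangle$ with $\lambda=N_S/(N_S+1)$. Sending its signal half gives a state of the received mode $R$ and the idler $I$. The marginals are thermal with means $N_R=\kappa N_S+N_B$ and $N_S$. The EA capacity is the mutual information of this state [1–3],
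$$
C_E=g(N_S)+g(N_R)-g(A_+)-g(A_-), \tag{2}
$$
where $2A_\pm=\sqrt{(N_S+N_R+1)^2-4\kappa N_S(N_S+1)}-1\pm(N_R-N_S)$.

Given $n$ transmitted photons, the received count has mean $\kappa n+N_B$. The idler count and the received count therefore have correlation coefficient
$$
r=\kappa\sqrt{\frac{N_S(N_S+1)}{N_R(N_R+1)}}\in(0,1).
\qquad\text{We set}\qquad \Gamma=\ln\frac1{1-r^2}. \tag{3}
$$
For $m$ independent pairs, let $K$ be the total idler count and $J$ the total received count. Define the classical mutual information
$$
\Delta_m=\mathcal I(K;J). \tag{4}
$$

An *encoder* is a random unitary $\hat V$ on the signal modes of $|\psi\rangle^{\otimes m}$. Let $\hat\rho_V$ be the resulting state of the $m$ received modes and $m$ idlers, and let $\bar\rho=\mathbb E\hat\rho_V$. The Holevo information and the *block gap* are
$$
\chi=S(\bar\rho)-\mathbb E\,S(\hat\rho_V),\qquad G=mC_E-\chi .
$$
By coding over many blocks, every rate below $\chi/m=C_E-G/m$ per mode is achievable [15].

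An encoder is *passive* if each $\hat V$ is an interferometer, described by a matrix $V\in U(m)$. It then transmits the same thermal state for every message and meets the power constraint exactly. A passive encoder is *dephasing* if the law of $V$ is invariant under left and right multiplication by diagonal unitaries. Our main example is the *$L$-layer encoder*
$$
V=\Theta_LU_{L-1}\Theta_{L-1}\cdots U_1\Theta_1, \tag{5}
$$
where the $U_\ell$ are fixed and the $\Theta_\ell$ are diagonal with independent uniform phases. The scheme of Ref. [8] is $L=1$.

We use two standard facts. First, $\mathcal L^{\otimes m}$ commutes with interferometers. Second, $U(m)$ acts irreducibly on the $N$-photon subspace $\mathcal H_N$, whose dimension is $d_N=\binom{N+m-1}{N}$. We set $d_{-1}=0$.

## IV. Optimal encoding: layered phase modulation

### A. The gap as a photon-count correlation

Let $\mathbf k$, $\mathbf n$ and $\mathbf l$ be the photon-number patterns of the idlers, the transmitted modes and the received modes. Write $|\mathbf k|=\sum_ik_i$. For a passive encoder, define
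$$
P(\mathbf n|\mathbf k)=\mathbb E\,|\langle\mathbf n|\hat V|\mathbf k\rangle|^2,\qquad
Q_N=\sum_{|\mathbf n|=|\mathbf k|=N}P(\mathbf n|\mathbf k)^2 .
$$
The first lemma follows the entropy accounting of Ref. [7]. It is proved in Appendix A.

**Lemma 1.** *If every $\hat V$ conserves the total photon number, then $G=\mathcal I(R;I)_{\bar\rho}\ge\Delta_m$. For a dephasing encoder, moreover,*
$$
G=\mathcal I(\mathbf k;\mathbf l)\le\Delta_m+\mathcal I(\mathbf k;\mathbf n|K),
\qquad \mathcal I(\mathbf k;\mathbf n|K=N)\le\ln Q_N. \tag{6}
$$

The second lemma is an exact identity in which the channel and the signal power enter only through $r$. It is proved in Appendix B.

**Lemma 2.** *For a dephasing encoder,*
$$
Z:=\sum_{\mathbf k,\mathbf l}\frac{p(\mathbf k,\mathbf l)^2}{p(\mathbf k)p(\mathbf l)}=\sum_{N\ge0}r^{2N}Q_N ,
\qquad\text{and}\qquad G\le\ln Z. \tag{7}
$$

The third lemma evaluates $Q_N$. Its proof in Appendix C uses the irreducible decomposition of operators on $\mathcal H_N$. Such decompositions have been used to compute second moments in boson sampling [16,17].

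**Lemma 3.** *For an $L$-layer encoder with $m\ge2$, one has $Q_N=\sum_{j=0}^Nc_j$. Here $c_0=1$, and each $c_j\ge0$ depends only on $j$ and the interferometers. If these are independent and Haar distributed, then*
$$
\mathbb E\,c_j=\frac{d_j-d_{j-1}}{(d_j+d_{j-1})^{L-1}} . \tag{8}
$$

### B. Two layers approach the capacity

**Theorem 1.** *Let $m\ge2$ and $V=\Theta_2U\Theta_1$.*

*(a) For any $\kappa,N_B,N_S$, the rate averaged over a Haar-random choice of the fixed interferometer $U$ satisfies*
$$
\mathbb E_U\,\frac{\chi}{m}\ \ge\ C_E-\frac2m\ln\frac1{1-r^2}. \tag{9}
$$
*For $0<\delta<1$, all but a fraction $\delta$ of interferometers have $G\le2\Gamma+\ln(1/\delta)$.*

*(b) There is an interferometer $U$, depending only on $m$, with $G\le4\Gamma$ for all $\kappa,N_B,N_S$ at once.*

*Proof.* For $L=2$, Eq. (8) gives $\mathbb Ec_j\le1$. Hence $\mathbb EQ_N\le N+1$ and $\mathbb EZ\le(1-r^2)^{-2}$. Part (a) follows from $G\le\ln Z$ by the Jensen and Markov inequalities.

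For (b), the variable $\sum_{j\ge1}c_j/[j(j+1)]$ has mean at most 1. Fix $U$ for which it is at most 1. Then for every $N$,
$$
Q_N\le1+N(N+1)\le\binom{N+3}{3}, \tag{10}
$$
so $Z\le(1-r^2)^{-4}$ for every $r$. ∎

In strong noise $\Gamma=O(1/N_B^2)$, so the error term of Eq. (1) becomes $O(1/(mN_B^2))$. It now vanishes as $m$ grows with the channel held fixed, even for pure loss.

The bound takes a uniform form for entanglement-breaking channels, that is, for $N_B\ge\kappa$. In that case $\kappa(N_S+1)\le N_R$, so $r^2\le\kappa N_S/(N_R+1)$ and
$$
\Gamma\le\ln\Big(1+\frac{\kappa N_S}{N_B+1}\Big)\le C_E .
$$
The last step holds because the middle term is the rate of coherent states with heterodyne detection. Thus, for $N_B\ge\kappa$, the average rate in Eq. (9) is at least $(1-2/m)\,C_E$ at every signal power.

### C. The limit of unitary encoding

The order $1/m$ cannot be improved by any unitary encoder, including those that use displacements, squeezers or non-Gaussian gates. The proof is in Appendix D.

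**Theorem 2.** *Let $m\ge1$.*

*(a) Among all unitary encoders on $|\psi\rangle^{\otimes m}$ that transmit at most $mN_S$ photons on average,*
$$
\max\frac\chi m=C_E-\frac{\Delta_m}{m}. \tag{11}
$$
*The maximum is attained when $V$ is Haar distributed on $U(m)$.*

*(b) One has $0<\Delta_m\le\Gamma$, and $\Delta_m\to\Gamma/2$ as $m\to\infty$.*

*(c) One phase layer between fixed interferometers, $V=U'\Theta U$, has $\chi/m\le C_E-\Delta_1$ for any distribution of the phases. Equality holds for independent uniform phases. As $N_S\to\infty$ at fixed $\kappa$ and $N_B$, one has $\Delta_1\ge\frac12\ln N_S-O(1)$.*

The case $m=1$ recovers Eq. (1) and identifies its error term as exactly $-\Delta_1$. Part (c) shows that two is the least number of layers in Eq. (5) that approaches $C_E$. Since $A_-\ge N_S-N_R$, Eq. (2) gives $C_E\le\ln N_S+O(1)$. One layer therefore loses at least half of the capacity in the high-power limit.

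### D. Three layers attain the optimal coefficient

**Theorem 3.** *For each $m\ge2$ there are interferometers $U_1,U_2$, depending only on $m$, such that for all $\kappa,N_B,N_S$ the three-layer encoder satisfies*
$$
\Delta_m\le G\le\Delta_m+\frac5{4m}. \tag{12}
$$
*At fixed channel parameters and power, its rate is therefore $C_E-\Gamma/(2m)+o(1/m)$.*

*Proof.* Apply Eq. (8) with $L=3$, using $d_1=m$ and $(d_j+d_{j-1})^2\ge4d_jd_{j-1}$:
$$
\mathbb E\sum_{j\ge1}c_j\le\frac{m-1}{(m+1)^2}+\frac14\sum_{j\ge2}\Big(\frac1{d_{j-1}}-\frac1{d_j}\Big)\le\frac5{4m}.
$$
Some pair $U_1,U_2$ thus has $Q_N\le1+5/(4m)$ for all $N$. Lemma 1 gives Eq. (12), and Theorem 2(b) gives the expansion. ∎

## V. Practical encoder structures

### A. Discrete modulation

Small phase alphabets are enough for Theorem 1. The following bound, proved in Appendix E, is a two-layer counterpart of the PSK estimates in Refs. [12,13]. It does not depend on $\kappa$ or $N_B$.

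**Proposition 4.** *In any two-layer encoder, replace each continuous phase by a uniformly chosen multiple of $2\pi/q$. The rate $\chi/m$ decreases by at most*
$$
2\,g\Big(\frac{\lambda^q}{1-\lambda^q}\Big).
$$

At fixed power this loss is exponentially small in $q$. An alphabet of size $O(\log m)$ keeps the per-mode gap at $O(1/m)$.

### B. An explicit network of logarithmic depth

Theorems 1 and 3 choose their interferometers at random. An explicit encoder is provided by the butterfly network, which has been studied for boson sampling [18]. Shou and Gorshkov [19] proved that one column of its matrix mixes in Wasserstein distance at logarithmic depth. Here we need the many-photon pattern to mix in relative entropy.

Let $m=2^b$ with $b\ge1$, and label the modes by $\{0,1\}^b$. Stage $t$ pairs the modes whose labels differ only in bit $t\bmod b$. It applies an independent Haar-distributed $U(2)$ gate to each pair, and the gate settings are the code symbols.

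Each gate is a Mach–Zehnder interferometer with uniform input and output phases. Its internal phase $\varphi$ is distributed so that $\cos^2(\varphi/2)$ is uniform on $[0,1]$. The network therefore contains only phase modulators and balanced beam splitters.

**Theorem 5.** *(a) The butterfly encoder with $T\ge1$ stages satisfies*
$$
G\le\Delta_m+2m^3N_S(N_S+1)\,(2/3)^{T/2}. \tag{13}
$$
*For $T=14\log_2m$, this gives $G\le\Delta_m+2N_S(N_S+1)/m$.*

*(b) Consider any encoder on $|\psi\rangle^{\otimes m}$ made of $T$ stages of passive two-mode gates with message-independent wiring. It has $G/m\ge c\,2^{-T}$, where $c>0$ depends only on $\kappa,N_B,N_S$.*

The proof is in Appendix F. For such networks, depth of order $\log(1/\epsilon)$ is both necessary and sufficient to reach the rate $C_E-\epsilon$.

## VI. Blueprint for other Gaussian channels

Let $\Phi$ be any bosonic Gaussian channel with $s$ input modes. Under a mean photon-number constraint, its EA capacity is the supremum of the quantum mutual information $\mathcal I(\hat\rho,\Phi)$ over admissible Gaussian inputs $\hat\rho$ [2,3]. By Williamson's theorem, each such $\hat\rho$ is a Gaussian unitary $\hat W$ applied to thermal modes with means $\nu_1,\dots,\nu_s$.

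For each $a=1,\dots,s$, share $m$ TMSV pairs of brightness $\nu_a$. Apply an independent two-layer encoder to each of these $s$ groups, using the interferometer of Eq. (10). For each channel use, take one mode from every group, apply $\hat W$, and transmit.

**Corollary 6.** *For every message this scheme transmits $\hat\rho^{\otimes m}$, and*
$$
\frac\chi m\ge\mathcal I(\hat\rho,\Phi)-\frac1m\sum_{a=1}^s\big[1+3\ln(1+m\nu_a)\big].
$$

*Proof.* Passive encoders preserve the thermal state of each group, which gives the first claim. Absorb $\hat W$ into the channel. The first paragraph of Appendix A applies to any channel with finite output entropy, and gives $m\,\mathcal I(\hat\rho,\Phi)-\chi=\mathcal I(R;I)_{\bar\rho}$. By data processing, this is at most the sum of $\mathcal I(\mathbf k;\mathbf n)$ over the groups. For a group of brightness $\nu$, Eqs. (6) and (10) give
$$
\mathcal I(\mathbf k;\mathbf n)\le H(K)+\mathbb E\ln(K+1)^2\le g(m\nu)+2\ln(1+m\nu).
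$$
Finally, $g(x)\le1+\ln(1+x)$. ∎

## VII. Conclusion

With a second layer of modulators behind a fixed interferometer, phase encoding on TMSV approaches the EA capacity of every thermal-loss channel at every power. The best unitary encoder on $m$ pairs falls short by $\Gamma/(2m)+o(1/m)$ per mode. Three phase layers match this expansion, and so does an explicit network of logarithmic depth.

Three questions remain. We have not shown that a particular interferometer, such as the Fourier or Hadamard transform, works in Theorem 1. Our converse does not cover non-unitary encoders or other entangled resources. We have also not constructed a receiver for these rates.

## Appendix A: Proof of Lemma 1

The Schmidt weights of $|\psi\rangle^{\otimes m}$ are $p(\mathbf k)=(1-\lambda)^m\lambda^{|\mathbf k|}$, which are constant on each $\mathcal H_N$. If $\hat V$ conserves the total photon number, it follows that
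$$
(\hat V\otimes1)|\psi\rangle^{\otimes m}=(1\otimes\hat V^{\mathsf T})|\psi\rangle^{\otimes m}. \tag{A1}
$$
So $\hat\rho_V$ differs from the unmodulated output by a number-conserving unitary on the idlers. It has the same entropy, the same two marginals, and the same law of $(K,J)$. Therefore $mC_E=S(R)+S(I)-S(\hat\rho_V)$ for every $V$, and
$$
G=S(R)+S(I)-S(\bar\rho)=\mathcal I(R;I)_{\bar\rho}.
$$
Measuring $K$ and $J$ gives $G\ge\Delta_m$ by data processing.

Now let the encoder be dephasing. By Eq. (A1), invariance under phases on the right makes the averaged input state diagonal in $\mathbf k$. Invariance on the left makes it diagonal in $\mathbf n$. Its entries are $p(\mathbf k)P(\mathbf n|\mathbf k)$. The channel preserves diagonal states, so $\mathbf k\to\mathbf n\to\mathbf l$ is a classical Markov chain and
$$
G=\mathcal I(\mathbf k;\mathbf l)=\mathcal I(K;\mathbf l)+\mathcal I(\mathbf k;\mathbf l|K).
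$$

Given $K=N$, the pattern $\mathbf k$ is uniform. So is $\mathbf n$, because $P$ is doubly stochastic. The conditional transmitted state is thus invariant under all interferometers, and hence so is the conditional received state. By Schur's lemma, $\mathbf l$ is uniform given $(K,J)$. This shows that $\mathcal I(K;\mathbf l)=\Delta_m$.

Data processing gives $\mathcal I(\mathbf k;\mathbf l|K)\le\mathcal I(\mathbf k;\mathbf n|K)$. Finally, Jensen's inequality gives
$$
\mathcal I(\mathbf k;\mathbf n|K=N)=\sum_{|\mathbf k|=|\mathbf n|=N}\frac{P(\mathbf n|\mathbf k)}{d_N}\ln\big[d_NP(\mathbf n|\mathbf k)\big]\le\ln Q_N .\qquad∎
$$

## Appendix B: Photon statistics and the proof of Lemma 2

We expand the joint law in the orthogonal polynomials of its marginals, following Lancaster [20]. For $\nu>0$ and $s=\sqrt{\nu/(\nu+1)}$, define the Meixner polynomials $M_j^\nu$, of degree $j$, by
$$
F_\nu(u,n)=\frac{(1+u/s)^n}{(1+su)^{n+1}}=\sum_{j\ge0}u^jM_j^\nu(n).
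$$
If $n$ is geometric with mean $\nu$, summing a geometric series gives $\mathbb E[F_\nu(u,n)F_\nu(v,n)]=1/(1-uv)$. The $M^\nu_j$ are therefore orthonormal.

The variables $u$ and $v$ below are small. All counts have finite exponential moments, so the expectations are analytic near zero and their coefficients may be compared.

*The channel.* A coherent input $|\alpha\rangle$ produces a displaced thermal state. Its counting generating function is $y^{-1}\exp[-\kappa|\alpha|^2(1-z)/y]$, where $y=1+N_B(1-z)$. Comparing with the Poisson statistics of the input gives
$$
\mathbb E[z^l|n]=\frac1y\Big(1-\frac{\kappa(1-z)}{y}\Big)^n. \tag{B1}
$$
Put $x=u/\sqrt{N_R(N_R+1)}$ and $z=1+x/(1+N_Rx)$. Then $F_{N_R}(u,l)=z^l/(1+N_Rx)$ and $y=(1+\kappa N_Sx)/(1+N_Rx)$. Hence
$$
\mathbb E[F_{N_R}(u,l)\,|\,n]=\frac{[1+\kappa(N_S+1)x]^n}{(1+\kappa N_Sx)^{n+1}}=F_{N_S}(ru,n). \tag{B2}
$$

*The interferometer.* Let $\mathsf z,\mathsf w$ be diagonal matrices with $\|\mathsf z\|\|\mathsf w\|<1$. Summing the traces of the symmetric powers of $\mathsf zV\mathsf wV^\dagger$ gives MacMahon's identity,
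$$
\sum_{\mathbf n,\mathbf k}\mathsf z^{\mathbf n}\mathsf w^{\mathbf k}|\langle\mathbf n|\hat V|\mathbf k\rangle|^2=\frac1{\det(1-\mathsf zV\mathsf wV^\dagger)}, \tag{B3}
$$
where $\mathsf z^{\mathbf n}=\prod_iz_i^{n_i}$.

Now take $s=\sqrt\lambda$. Let $\mathsf u,\mathsf v$ be small diagonal matrices, and put $\tilde{\mathsf v}=V\mathsf vV^\dagger$. Apply Eq. (B3) with $z_i=(1+u_i/s)/(1+su_i)$ and $w_i=\lambda(1+v_i/s)/(1+sv_i)$. For fixed $V$ this yields
$$
\mathbb E\prod_iF_{N_S}(u_i,n_i)F_{N_S}(v_i,k_i)
=\frac{(1-s^2)^m}{\det[(1+s\mathsf u)(1+s\tilde{\mathsf v})-(s+\mathsf u)(s+\tilde{\mathsf v})]}
=\frac1{\det(1-\mathsf u\tilde{\mathsf v})}.
$$
The right side again has the form (B3). Average over $V$, use Eq. (B2), and compare coefficients. With $M_{\mathbf a}(\mathbf l)=\prod_iM_{a_i}(l_i)$, we obtain
$$
\mathbb E\big[M^{N_R}_{\mathbf a}(\mathbf l)\,M^{N_S}_{\mathbf b}(\mathbf k)\big]=r^{|\mathbf a|}P(\mathbf a|\mathbf b). \tag{B4}
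$$

*Parseval's identity.* Define
$$
h(\mathbf k,\mathbf l)=\sum_{\mathbf a,\mathbf b}r^{|\mathbf a|}P(\mathbf a|\mathbf b)\,M^{N_R}_{\mathbf a}(\mathbf l)M^{N_S}_{\mathbf b}(\mathbf k).
$$
Since $Q_N\le d_N$ and $r<1$, this series converges in $L^2$ of the product law $p(\mathbf k)p(\mathbf l)$. Its squared norm is $\sum_Nr^{2N}Q_N$.

By Eq. (B4), the signed measure $h\,p(\mathbf k)p(\mathbf l)$ has the same moments as $p(\mathbf k,\mathbf l)$. By the Cauchy–Schwarz inequality, both have generating functions that are analytic on a polydisk of radius greater than 1. These functions have the same Taylor series at $(1,\dots,1)$, so the measures coincide. Thus $h$ is the likelihood ratio, and $Z$ is its squared norm. Finally, $G=\mathbb E\ln h\le\ln\mathbb Eh=\ln Z$, with expectations under $p(\mathbf k,\mathbf l)$. ∎

## Appendix C: Proof of Lemma 3

Let $U(m)$ act by conjugation on the operators on $\mathcal H_N$, equipped with the Hilbert–Schmidt inner product. For $m\ge2$, Pieri's rule [21] decomposes this representation as $E_0\oplus\cdots\oplus E_N$. Here $E_j$ is the irreducible representation of highest weight $(j,0,\dots,0,-j)$, which does not depend on $N$. Write $\mathcal R_j$ for the action on $E_j$.

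Averaging over diagonal unitaries projects orthogonally onto the Fock-diagonal operators, a space of dimension $d_N$. This average acts on each $E_j$ as a projection $\Pi_j$. Comparing $N=j$ with $N=j-1$ gives
$$
\dim E_j=d_j^2-d_{j-1}^2,\qquad \operatorname{Tr}\Pi_j=d_j-d_{j-1}.
$$

The phase-averaged encoder has matrix elements $P(\mathbf n|\mathbf k)$ between the orthonormal operators $|\mathbf k\rangle\langle\mathbf k|$ and $|\mathbf n\rangle\langle\mathbf n|$. All its other matrix elements vanish. So $Q_N$ is its squared Hilbert–Schmidt norm, and $Q_N=\sum_{j\le N}c_j$ with
$$
c_j=\big\|\Pi_j\mathcal R_j(U_{L-1})\Pi_j\cdots\mathcal R_j(U_1)\Pi_j\big\|_{\rm HS}^2 .
$$
By Schur's lemma,
$$
\mathbb E_U\,\mathcal R_j(U)\Pi_j\mathcal R_j(U)^\dagger=\frac{\operatorname{Tr}\Pi_j}{\dim E_j}\,1=\frac{1}{d_j+d_{j-1}}\,1 .
$$
Averaging over $U_1,\dots,U_{L-1}$ in turn produces this factor $L-1$ times and leaves $\operatorname{Tr}\Pi_j$. This is Eq. (8). ∎

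## Appendix D: Proof of Theorem 2

*Part (a).* Let $\hat\tau$ be the thermal state of the $m$ signal modes, and let $N_V$ be the mean photon number of $\hat V\hat\tau\hat V^\dagger$. The two states have equal entropy, so their relative entropy is
$$
D(\hat V\hat\tau\hat V^\dagger\,\|\,\hat\tau)=(N_V-mN_S)\ln(1/\lambda).
$$
The left side is nonnegative, while the power constraint requires $\mathbb EN_V\le mN_S$. Hence $\hat V\hat\tau\hat V^\dagger=\hat\tau$ almost surely. The eigenspaces of $\hat\tau$ are the $\mathcal H_N$, so $\hat V$ conserves the total photon number. Lemma 1 gives $G\ge\Delta_m$.

The Haar encoder is dephasing, and Schur's lemma gives $P(\mathbf n|\mathbf k)=1/d_N$ on each $\mathcal H_N$. Thus $Q_N=1$, and Eq. (6) gives $G=\Delta_m$.

*Part (b).* The totals $K$ and $J$ have correlation coefficient $r>0$, so $\Delta_m>0$. For the Haar encoder, Lemma 2 gives $Z=1/(1-r^2)$, so $\Delta_m\le\Gamma$.

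Let $\iota_m=\ln[p(K,J)/(p(K)p(J))]$, so that $\Delta_m=\mathbb E\iota_m$. For the Haar encoder, $p(\mathbf k,\mathbf l)=p(K,J)/(d_Kd_J)$. Hence $\mathbb Ee^{\iota_m}=Z=1/(1-r^2)$. Also $\mathbb Ee^{-\iota_m}\le1$. The $\iota_m$ are therefore uniformly integrable.

We use the local limit theorem [22]. Let $X_m$ be a sum of $m$ independent copies of a $\mathbb Z^d$-valued vector with mean $\mu$ and finite nonsingular covariance. If the differences of its support points generate $\mathbb Z^d$, then
$$
\sup_x\Big|m^{d/2}\Pr(X_m=x)-f\big((x-m\mu)/\sqrt m\big)\Big|\to0,
$$
where $f$ is the centered Gaussian density with that covariance.

By Eq. (B1), the counts $(k,l)$ of one pair take each of the values $(0,0)$, $(1,0)$ and $(1,1)$ with positive probability. The theorem thus applies to $(K,J)$ and to both marginals. As a function of the standardized totals, $\iota_m$ converges uniformly on compact sets to the log-likelihood ratio of a Gaussian pair with correlation $r$. By the central limit theorem it converges in distribution. Uniform integrability then gives $\Delta_m\to-\frac12\ln(1-r^2)$.

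*Part (c).* By Eq. (A1), $U$ acts as a fixed unitary on the idlers. The interferometer $U'$ commutes with the channel. Neither affects $\chi$, so we may take $V=\Theta$. The pairs $(k_i,l_i)$ are then independent and unaffected by the phases. Lemma 1 and data processing give $G\ge\mathcal I(\mathbf k;\mathbf l)=m\Delta_1$, with equality for independent uniform phases.

An integer-valued variable of variance $v$ has entropy at most $\frac12\ln[2\pi e(v+\frac1{12})]$. This follows by adding independent uniform noise on $[0,1)$ and comparing with a Gaussian. Here
$$
\mathbb E\operatorname{Var}(l|k)=N_R(N_R+1)-\kappa^2N_S(N_S+1)=O(N_S).
$$
By concavity, $H(l|k)\le\frac12\ln N_S+O(1)$. Since $g(N_R)\ge\ln N_R$, we get $\Delta_1=g(N_R)-H(l|k)\ge\frac12\ln N_S-O(1)$. ∎

## Appendix E: Proof of Proposition 4

Write each of the $2m$ continuous phases as $\theta_a=\phi_a+\epsilon_a$. Here $\phi_a$ is a uniform multiple of $2\pi/q$, and $\epsilon_a$ is an independent uniform offset in $[0,2\pi/q)$. With $O$ denoting the received modes and idlers,
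$$
\chi=\mathcal I(\boldsymbol\epsilon;O)+\mathcal I(\boldsymbol\phi;O|\boldsymbol\epsilon).
$$
Fixed offsets in the first layer move to the idlers by Eq. (A1). Those in the second layer commute with the channel. The last term is therefore the Holevo information of the discrete encoder.

By the chain rule and the independence of the phases,
$$
\mathcal I(\boldsymbol\epsilon;O)\le\sum_a\mathcal I\big(\epsilon_a;O\,\big|\,(\theta_{a'})_{a'\ne a}\big).
$$
Fix all phases except $\theta_a$. The joint signal–idler state just before modulator $a$ is pure, and the photon number $n$ entering that modulator is geometric with ratio $\lambda$.

Averaging over $\phi_a$ removes the coherence between different values of $n\bmod q$, leaving entropy $H(n\bmod q)$. Averaging over $\epsilon_a$ as well leaves entropy $H(n)$. By data processing, each term of the sum is at most
$$
H(n)-H(n\bmod q)\le H(\lfloor n/q\rfloor)=g\big(\lambda^q/(1-\lambda^q)\big).
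$$
Summing the $2m$ terms and dividing by $m$ proves the claim. ∎

## Appendix F: Proof of Theorem 5

### 1. Independent walkers

The butterfly encoder is dephasing, as is each of its stages. By Schur's lemma, an averaged gate that receives $N$ photons makes all $N+1$ splittings between its outputs equally likely. This is the update rule of the discrete Kipnis–Marchioro–Presutti model [23].

We use a standard representation by walks in a beta random environment (see, e.g., Ref. [24]). Give each gate an independent uniform $B\in[0,1]$. Given these variables, each photon moves independently and leaves a gate by its first output with probability $B$. This reproduces $P$, because
$$
\int_0^1\binom NjB^j(1-B)^{N-j}\,dB=\frac1{N+1}.
$$

Given the variables $B$, let $f_t\in\mathbb R^m$ be the difference between the position laws, after $t$ stages, of walkers started at modes $i\ne i'$. We claim that
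$$
\mathbb E\|f_t\|_2^2\le2\,(2/3)^t. \tag{F1}
$$

Let $\tilde f(y)=m^{-1/2}\sum_x(-1)^{x\cdot y}f(x)$ and $w_t(y)=\mathbb E\tilde f_t(y)^2$, so that $\mathbb E\|f_t\|_2^2=\sum_yw_t(y)$. A stage acting on bit $s$ replaces $f(x)$ by $\bar f(x)[1+(-1)^{x_s}\xi]$. Here $\bar f$ is the average of $f$ over each pair. The variables $\xi=2B-1$ are independent across pairs, with mean 0 and variance $1/3$.

The coefficients with $y_s=0$ are unchanged, and their squares sum to $\|\bar f\|_2^2$. Each coefficient with $y_s=1$ has conditional second moment $\frac{2}{3m}\|\bar f\|_2^2$. So the stage keeps $w$ on $\{y_s=0\}$. On $\{y_s=1\}$ it replaces $w$ by a constant whose total is one third of the weight kept.

Consequently $w_t$ is a sum of pieces: the remainder of $w_0$, and the remainders of the constants created at each stage. Every piece, including $w_0$, starts as a constant on a set $\{y:y\cdot e=1\}$ with $e\ne0$.

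After $j\le b$ further stages, a piece has been restricted to a linear subspace of dimension $b-j$. The set $\{y\cdot e=1\}$ contains either half of that subspace or none of it, and none when $j=b$. Every stage therefore keeps at most half of every piece. The total weight is multiplied by at most $\frac12\cdot\frac43=\frac23$. Since $\|f_0\|_2^2=2$, Eq. (F1) follows.

### 2. Achievability

Put $\eta=\sqrt{m/2}\,(2/3)^{T/2}$. By Eq. (F1) and the Cauchy–Schwarz inequality, the expected total variation distance between the laws of two walkers is at most $\eta$.

Take two patterns $\mathbf k,\mathbf k'$ with $N\ge1$ photons each. Pairing their photons and using conditional independence shows that $P(\cdot|\mathbf k)$ and $P(\cdot|\mathbf k')$ are within $N\eta$ in total variation. Averaging over $\mathbf k'$ shows that $P(\cdot|\mathbf k)$ is within $N\eta$ of the uniform law.

For $d\ge2$, convexity gives $x\ln x\le2(\ln d)\max(x-1,0)$ on $[0,d]$. Hence a law on $d$ points within total variation $\varepsilon$ of uniform has relative entropy at most $2\varepsilon\ln d$ from uniform. Since $d_N\le m^N$,
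$$
\mathcal I(\mathbf k;\mathbf n|K)\le2\eta\,(\ln m)\,\mathbb EK^2 .
$$
Now $\mathbb EK^2=m^2N_S^2+mN_S(N_S+1)\le\frac32m^2N_S(N_S+1)$, and $\ln m\le2\sqrt m/e$. Equation (6) then gives Eq. (13). The statement for $T=14\log_2m$ follows from $(2/3)^7<1/16$.

### 3. Converse

Transmitted mode $i$ is a combination of the input modes in a fixed set $\Lambda_i$ of size $w_i\le2^T$. Let $K_i$ be the total idler count in $\Lambda_i$. The received counts $l_i$ are independent and geometric, so Lemma 1 and data processing give
$$
G\ge\mathcal I(\mathbf k;\mathbf l)\ge\sum_i\big[g(N_R)-H(l_i|K_i)\big].
$$
We have $\mathbb E[l_i|\mathbf k]=N_B+\kappa\sum_{j\in\Lambda_i}k_j\,\mathbb E|V_{ij}|^2$. The $k_j$ are exchangeable, so $\mathbb E[l_i|K_i]=N_B+\kappa K_i/w_i$.

The geometric law maximizes entropy at fixed mean. Term $i$ of the sum is thus at least $\gamma_{w_i}$, where
$$
\gamma_w=g(N_R)-\mathbb E\,g(Y_w),\qquad Y_w=N_B+\frac\kappa w(k_1+\dots+k_w).
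$$
Since $\mathbb EY_w=N_R$ and $g$ is strictly concave, $\gamma_w>0$.

Moreover, $w\gamma_w$ is the mean of the nonnegative variable
$$
w\,\big[g(N_R)+g'(N_R)(Y_w-N_R)-g(Y_w)\big].
$$
Because $g''(x)=-1/[x(x+1)]$, this variable converges in distribution to $r^2/2$ times a squared standard Gaussian. Fatou's lemma gives $\liminf_ww\gamma_w\ge r^2/2$. Thus $c=\inf_ww\gamma_w$ is positive, and $G\ge mc\,2^{-T}$. ∎
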